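# Nonparametric Regression with Multiple Thresholds: When Sequential Estimation Finds a Threshold That Is Not There

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks for which joint distributions of the covariates and the threshold variable the thresholds of a regression can be estimated one at a time. Even in a correctly specified model with exogenous variables, the best single split can converge to a point where nothing changes. We give necessary and sufficient conditions that exclude this, for both nonparametric and linear regressions. With jointly normal variables, the nonparametric criterion always selects a true threshold. The linear criterion always does so if and only if the multiple correlation between the threshold variable and the covariates is at most $(\sqrt{\pi+16}-\sqrt{\pi})/\sqrt8\approx0.9202$. Whether or not the conditions hold, a model with $s$ thresholds receives at most $2s-1$ splits, and this bound is attained in the nonparametric case. We prove the same bound for the local constant estimator and show that one deletion step restores consistency.

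## 1 Introduction

Multiple thresholds are commonly estimated sequentially. One fits a model with a single threshold, splits the sample at the estimate, and repeats on the subsamples. This works if the misspecified one-threshold criterion is optimized at one of the true thresholds. Vostrikova (1981), Venkatraman (1992), and Bai (1997) establish that property for shifts in a mean, and Bai and Perron (1998) use the method for structural changes in regressions. Hansen (1999) and Gonzalo and Pitarakis (2002) carry it over to linear threshold regressions. Chiou, Chen, and Chen (2017, Theorems 11 and 12) state the property for nonparametric regression, in a framework that lets the covariates depend on the threshold variable.

Such dependence matters, because moving the split then changes the covariate composition of the two subsamples as well as their sizes. We therefore ask exactly which forms of dependence the sequential method tolerates, and how wrong it can be otherwise.

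Least squares splits are known to fail for other reasons. Yu (2015) shows that the estimator of a single threshold can be inconsistent under endogeneity when the threshold variable depends on the covariates. Yu (2019) develops asymptotic theory for misspecified threshold regressions. For piecewise linear trends, Baranowski, Chen, and Fryzlewicz (2019) show that the best split can fall between two kinks. Fryzlewicz (2026) repairs the method for such trends, assuming that the population recursion terminates and has nondegenerate maximizers. In our setting all variables are exogenous, and the threshold variable is excluded from the covariates. To our knowledge, neither the designs that admit sequential estimation nor the sharp number of spurious splits has been determined for this setting.

We obtain both. For nonparametric regression, the answer is a convexity condition on the conditional distributions of the threshold variable. It holds for all log-concave conditional densities but fails for a simple normal mixture, so the two theorems of Chiou et al. (2017) need an additional hypothesis. For linear regression, the answer is an eigenvalue inequality, which we solve completely for normal designs. We then bound the number of spurious splits without any uniqueness or curvature condition on the population criterion.

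Section 2 sets out the model. Section 3 characterizes the valid designs. Section 4 counts and removes spurious thresholds, and Section 5 revisits an application to 401(k) plans. Section 6 concludes, and the proofs are in the Appendix.

## 2 Model, Assumptions, and the Splitting Criterion

Let $X\in\mathbb R^p$ have distribution $\mu$ with support $\mathcal X$. Let the threshold variable $Q$ take values in an open interval $\mathcal I=(\gamma_0,\gamma_{s+1})$, possibly unbounded. We call the distribution of $(X,Q)$ the *design*. A *model* with $s\ge1$ thresholds $\gamma_1<\dots<\gamma_s$ is

$$
Y=m(X,Q)+e,\qquad m(X,Q)=\sum_{j=1}^{s+1}m_j(X)\,1\{\gamma_{j-1}\le Q<\gamma_j\},
$$

where $E(e\mid X,Q)=0$, $Ee^2<\infty$, $m_j\in V$, and $m_j\ne m_{j+1}$ in $L^2(\mu)$. In the *nonparametric case*, $V=L^2(\mu)$. In the *linear case*, $V$ consists of the functions $W'\theta$ with $W=(1,X')'$. A dot denotes differentiation in $q$.

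### 2.1 Assumptions

The first assumption is used in the nonparametric case and the second in the linear case.

**Assumption 1.** Given $X=x$, the variable $Q$ has a density $f_x(q)>0$. Both $f_x(q)$ and $\dot f_x(q)$ are continuous on $\mathcal X\times\mathcal I$.

**Assumption 2.** $E\|W\|^2<\infty$, and $Q$ has a density $f_Q$. The matrix $D(q)=E(WW'\mid Q=q)f_Q(q)$ is positive definite and continuously differentiable on $\mathcal I$.

We write $F_x(q)$ for the conditional distribution function, which is jointly continuous by Scheffé's lemma. We also put

$$
F_x(l,r)=F_x(r)-F_x(l),\qquad M(l,r)=\int_l^rD(q)\,dq,
$$

together with $M_-(q)=M(\gamma_0,q)$ and $M_+(q)=M(q,\gamma_{s+1})$.

### 2.2 The Splitting Criterion

A *cell* is an interval $(l,r)\subset\mathcal I$. It *contains* a threshold $\gamma$ if $l<\gamma<r$. The misspecification error of a cell, and the gain from splitting it at $q$, are

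$$
S(l,r)=\min_{g\in V}E\big[\{m(X,Q)-g(X)\}^2\,1\{l\le Q<r\}\big],
$$

$$
G_{l,r}(q)=S(l,r)-S(l,q)-S(q,r).
$$

Maximizing $G_{l,r}$ is the same as minimizing the population sum of squared residuals of a one-threshold fit. We omit the subscripts when the cell is clear.

A design is **safe** if, for every model and every cell containing a threshold, some maximizer of $G_{l,r}$ is a true threshold. It is **strictly safe** if every maximizer is a true threshold. A split that is not a true threshold is **spurious**.

## 3 Designs That Admit Sequential Estimation

### 3.1 Nonparametric Regression

**Theorem 1.** *In the nonparametric case under Assumption 1, the following are equivalent.*

*a) The design is safe.*

*b) For all $x,z\in\mathcal X$ and $q\in\mathcal I$,*

$$
\frac{\dot f_x(q)}{f_x(q)}-\frac{\dot f_z(q)}{f_z(q)}\le\frac{2f_x(q)}{F_x(q)}+\frac{2f_z(q)}{1-F_z(q)}.\tag{1}
$$

*c) There is a continuously differentiable $T$ with $\dot T>0$ such that, for every $x$, both $1/F_x(q)$ and $1/\{1-F_x(q)\}$ are convex functions of $T(q)$.*

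*If the convexity in c) is strict, the design is strictly safe.*

*If (1) fails at $q_0$, take any $\gamma_1<q_0<\gamma_2$ sufficiently close to $q_0$. There is a model with exactly these thresholds for which $q_0$ is the unique maximizer of the gain on $\mathcal I$. Its regime functions are bounded and are as smooth in $x$ as $F_x$ is.* □

For one distribution and $T(q)=q$, condition c) is the bi-$s^*$-concavity of Laha, Miao, and Wellner (2021) with $s^*=-1$. Each $F_x$ has this property on some scale. Safety requires one scale to serve for all $x$. The pairwise form (1) is analogous to the condition of Quah and Strulovici (2012) for sums of single crossing functions.

**Corollary 1.** *Let Assumption 1 hold.*

*a) The design is strictly safe if $X$ and $Q$ are independent, or if every $f_x$ is log-concave.*

*b) Let $Q=g(X)+U$, where $g$ is continuous, $g(\mathcal X)=\mathbb R$, and $U$ is symmetric and independent of $X$. The design is safe if and only if $1/F_U$ is convex. For Student's $t$ distribution with $\nu$ degrees of freedom, this holds if and only if $\nu\ge1$.* □

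For an unsafe example, let $X$ be uniform on $[-1,1]$ and let $Q=X+U$, where $U\sim\frac12N(-2,1)+\frac12N(2,1)$ is independent of $X$. At $q=0$, $x=-1$, $z=1$, the left side of (1) is $4\tanh2-2>1.8$. The right side is at most $8f_U(1)<1$. Hence some smooth two-threshold model has its best split at zero, which is not a threshold.

The violation survives truncating $Q$ to a long bounded interval. Adding a third threshold with a sufficiently small jump changes the gain uniformly little, so the best split remains spurious. This contradicts Theorems 11 and 12 of Chiou et al. (2017) as stated. Their proof writes the slope of the criterion as $\int\pi_2(x,\gamma)f(x,\gamma)\,dx$ and examines the derivative of $\pi_2$, but omits that of the weight $f(x,\gamma)$. Theorem 1 supplies the missing hypothesis.

### 3.2 Linear Regression

With all matrices evaluated at $q$, define

$$
\alpha(q)=\max_{g\ne0}\frac{g'(\dot D-2DM_-^{-1}D)g}{g'Dg},\qquad
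\beta(q)=\min_{g\ne0}\frac{g'(\dot D+2DM_+^{-1}D)g}{g'Dg}.
$$

**Theorem 2.** *In the linear case under Assumption 2, the design is safe if and only if $\alpha\le\beta$ on $\mathcal I$. It is strictly safe if, in addition, $\alpha<\beta$ on a dense set.*

*If $\alpha(q_0)>\beta(q_0)$, take any $\gamma_1<q_0<\gamma_2$ sufficiently close to $q_0$. There is a linear model with exactly these thresholds for which $q_0$ is the unique maximizer of the gain on $\mathcal I$.* □

For normal designs the condition reduces to a single number, whatever the dimension.

**Theorem 3.** *Let $(X,Q)$ have a nonsingular normal distribution. Let $\rho\in[0,1)$ be the multiple correlation of $Q$ with $X$, and put*

$$
\rho_*=\frac{\sqrt{\pi+16}-\sqrt\pi}{\sqrt8}\approx0.9202 .
$$

*a) In the nonparametric case, the design is strictly safe for every $\rho$.*

*b) In the linear case, the design is strictly safe if $\rho\le\rho_*$.*

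*c) If $\rho>\rho_*$, there is a linear model with two thresholds, neither equal to $EQ$, whose unique best split is $EQ$.* □

Parts b) and c) transfer directly to i.i.d. samples. The least squares residual sums on $\{Q<q\}$ and $\{Q\ge q\}$, divided by $n$, are monotone in $q$ and converge pointwise to bounded continuous limits, also at $q=\pm\infty$. They therefore converge uniformly. For $\rho\le\rho_*$, the one-threshold estimator approaches the set of true thresholds almost surely. In the model of part c), it converges almost surely to $EQ$.

For that same model, the nonparametric criterion selects a true threshold. The spurious split arises from imposing the correct functional form on the regimes.

## 4 Counting and Removing Spurious Thresholds

### 4.1 The Number of Splits

The *population procedure* starts from $\mathcal I$. It splits each cell that contains a threshold at any maximizer of the gain, until no such cell remains.

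**Theorem 4.** *Parts a) and b) hold in the nonparametric case under Assumption 1 and in the linear case under Assumption 2.*

*a) The procedure stops after at most $2s-1$ splits, which include all $s$ thresholds. Each interior regime receives at most one spurious split, and the two outer regimes receive none.*

*b) A split is a true threshold whenever at least one of its two subcells is not split again.*

*c) For every $s\ge2$, there are a design satisfying Assumption 1 and a nonparametric model for which the procedure makes exactly $2s-1$ splits, however ties are broken.* □

### 4.2 Added Assumptions

We now turn to the local constant estimator. Below, $c$ and $C$ denote positive constants that may depend on the design, the model, and the kernel.

**Assumption 3.**

3-1. The observations are i.i.d., $\mathcal I=(0,1)$, and $c\le f_x(q)\le C$. The set $\mathcal X$ is compact, and each ball of radius $h\le1$ centered in $\mathcal X$ has $\mu$-measure between $ch^p$ and $Ch^p$.

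3-2. The functions $m_j(x)$ and $f_x(q)$ are Lipschitz in $x$, uniformly in $q$. Also $E[\exp(ce^2)\mid X,Q]\le C$.

3-3. The kernel $\mathcal K$ is nonnegative, bounded, compactly supported, and bounded away from zero near the origin.

3-4. The bandwidth $h$ and a cutoff $\zeta_n>0$ satisfy $\zeta_n\to0$ and $\epsilon_n/\zeta_n\to0$, where

$$
\epsilon_n=(\ln n)^2\big\{h+(\ln n/(nh^p))^{1/2}\big\}.
$$

### 4.3 Asymptotic Properties of the Sequential Method

Let $\hat m_{l,r}$ be the Nadaraya–Watson estimator computed from the observations with $l\le Q_i<r$, and put

$$
\hat S(l,r)=\frac1n\sum_{i=1}^n\{Y_i-\hat m_{l,r}(X_i)\}^2\,1\{l\le Q_i<r\}.
$$

Define $\hat G_{l,r}$ from $\hat S$ as before. The estimator has two steps.

1. Starting from $(0,1)$, split a cell at a maximizer of $\hat G_{l,r}$ whenever the maximum exceeds $\zeta_n$. Let $\hat\Gamma$ be the resulting set of splits.
2. Let $\tilde\Gamma$ minimize $SSR(\Lambda)+\zeta_n^{1/2}|\Lambda|$ over $\Lambda\subset\hat\Gamma$, where $SSR(\Lambda)$ is the sum of $\hat S$ over the cells defined by $\Lambda$.

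Step 1 is the sequential method, with a cutoff in place of a significance test. Penalized selection among candidate splits, as in Step 2, is a standard device (cf. Fryzlewicz, 2014).

**Theorem 5.** *Under Assumptions 1 and 3, statements a)–c) hold with probability tending to one.*

*a) $s\le|\hat\Gamma|\le2s-1$, and every threshold is within $C\zeta_n$ of a point of $\hat\Gamma$.*

*b) If the design is strictly safe, then $|\hat\Gamma|=s$, and every threshold is within $C\epsilon_n$ of a point of $\hat\Gamma$.*

*c) For every design, $|\tilde\Gamma|=s$, and every threshold is within $C\zeta_n$ of a point of $\tilde\Gamma$.*

*Moreover, if the gain on $\mathcal I$ has a unique maximizer $q_0$ that is not a threshold, then the first split converges in probability to $q_0$, and $P(|\hat\Gamma|>s)\to1$.* □

The last statement describes an overestimation that no choice of cutoff satisfying Assumption 3-4 removes. The spurious split is made first, and its gain stays bounded away from zero.

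## 5 The 401(k) Application Revisited

Theorem 4 b) suggests a check that requires no knowledge of the design. Chiou et al. (2017) find income thresholds at about 75,000, 42,600, and 31,836 dollars, in that order. Their test finds no further threshold below the last value. If the model and this outcome are taken at face value, that split cannot be spurious in our sense.

The first two splits would be certified in the same way if the cell above 75,000 and the cell between 42,600 and 75,000 contained no threshold. The authors do not settle this, because those cells have few observations. Tests on such cells thus bear on the thresholds already reported, as well as on the existence of further ones.

## 6 Conclusion

We have characterized the designs under which the best single split can always be taken at a true threshold. For nonparametric regression, the condition is convexity of $1/F_x$ and $1/(1-F_x)$ on a common scale. For linear regression with normal variables, it is $\rho\le\rho_*$. Outside these classes the sequential method still finds every threshold, but it may add up to $s-1$ spurious ones. For the local constant estimator, one deletion step removes them. Our sample results concern fixed threshold effects and independent observations, and we do not claim that the location rates in Theorem 5 are optimal.

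## Appendix

Fix a cell $(l,r)$ containing a threshold and a regime $j$ that overlaps it. Let $J=[\gamma_{j-1},\gamma_j]\cap(l,r)$. In the nonparametric case, define

$$
a(x)=E[(m-m_j)1\{l\le Q<\gamma_{j-1}\}\mid X=x],\qquad A(q)=\int\frac{a(x)^2}{F_x(l,q)}\,d\mu,
$$

$$
b(x)=E[(m-m_j)1\{\gamma_j\le Q<r\}\mid X=x],\qquad B(q)=\int\frac{b(x)^2}{F_x(q,r)}\,d\mu.
$$

In the linear case, define

$$
a=E[W(m-m_j)1\{l\le Q<\gamma_{j-1}\}],\qquad A(q)=a'M(l,q)^{-1}a,
$$

$$
b=E[W(m-m_j)1\{\gamma_j\le Q<r\}],\qquad B(q)=b'M(q,r)^{-1}b.
$$

**Lemma 1.** *On $J$, $G=A+B+\text{constant}$, and $G=0$ there if $a=b=0$. The function $G$ is continuous, vanishes at the ends of the cell, and has a positive maximum. Every maximizer lies between the first and last thresholds in the cell, inclusive.* □

*Proof.* Subtracting $m_j\in V$ from $m$ leaves $S$ unchanged. By projection,

$$
S(l,q)=E[(m-m_j)^21\{l\le Q<q\}]-A(q),
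$$

and the first term is constant on $J$. The same argument applies to $S(q,r)$. If $a=b=0$, then $m_j$ is the best fit on both subcells, so $G=0$. Continuity follows by dominated convergence.

On the first regime of the cell, $a=0$ and $G(q)=B(q)-B(l)$. This tends to zero at $l$, and it is either strictly increasing or identically zero. The last regime is symmetric.

It remains to show that the nonnegative function $G$ is not identically zero. If it were, the best fit $g_0$ on the cell would also be best on every $(l,q)$. Then $E[(m-g_0)g\,1\{q_1\le Q<q_2\}]=0$ for all $g\in V$ and all subintervals. Taking a subinterval of regime $j$ and $g=m_j-g_0$ gives $m_j=g_0$. This cannot hold for two adjacent regimes. ■

**Proof of Theorem 1.**

Put

$$
u_x=\frac{d}{dq}\ln\frac{f_x}{F_x^2},\qquad v_x=\frac{d}{dq}\ln\frac{f_x}{(1-F_x)^2}.
$$

Inequality (1) says that $u_x\le v_z$.

*b) implies c).* The function $\vartheta=\sup_xu_x$ is lower semicontinuous and satisfies $u_x\le\vartheta\le v_x$ for every $x$. In particular, it is locally bounded. Define $T$ by $\dot T=\exp\int\vartheta$. Then

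$$
\frac{d}{dT}\frac1{F_x}=-\frac{f_x}{F_x^2\,\dot T},\qquad
\frac{d}{dT}\frac1{1-F_x}=\frac{f_x}{(1-F_x)^2\,\dot T},\tag{2}
$$

and both expressions are nondecreasing.

*c) implies a).* With $y=1/F_x(q)$, we have $1/F_x(l,q)=y/\{1-F_x(l)y\}$. This is a strictly increasing convex function of $y$, so $1/F_x(l,q)$ is convex in $T$. Likewise, $1/F_x(q,r)$ is convex in $T$. By Lemma 1, $G$ is convex in $T$ between consecutive thresholds, and its maximum is attained at a threshold.

If the convexity in c) is strict, then on each such interval $G$ is strictly convex or identically zero. Hence every maximizer is a threshold.

*a) implies b).* Suppose that $u_x(q_0)>\vartheta>v_z(q_0)$ for a constant $\vartheta$. These inequalities persist on neighborhoods of $x$, $z$, and $q_0$. Take smooth bump functions $a$ and $b$, supported in the first two neighborhoods, with $a(x)\ne0$ and $b(z)\ne0$. Form $A$ and $B$ from them for the cell $\mathcal I$.

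By (2) with $\dot T=e^{\vartheta q}$, both $A$ and $B$ are strictly concave in $T$ near $q_0$. They are differentiable, with $\dot A<0<\dot B$. Rescale $b$ so that $\dot A(q_0)+\dot B(q_0)=0$. For $\gamma_1<q_0<\gamma_2$ in this neighborhood, set

$$
m_1(x)=\frac{a(x)}{F_x(\gamma_1)},\qquad m_2=0,\qquad m_3(x)=\frac{b(x)}{1-F_x(\gamma_2)}.
$$

The middle regime of this model has exactly the chosen $a$ and $b$. So $q_0$ is the unique maximizer of $G$ on $[\gamma_1,\gamma_2]$, and by Lemma 1 also on $\mathcal I$. ■

**Proof of Corollary 1.**

a) Under independence, take $T$ to be the distribution function of $Q$. If $f_x$ is log-concave, then so are $F_x$ and $1-F_x$ (Bagnoli and Bergstrom, 2005). Their reciprocals are exponentials of strictly monotone convex functions, and so are strictly convex.

b) Let $\vartheta$ be the supremum of the derivative of $\ln(f_U/F_U^2)$. For every $q$, we have $\sup_xu_x(q)=\vartheta$ and, by symmetry, $\inf_zv_z(q)=-\vartheta$. Safety is thus equivalent to $\vartheta\le0$, which is convexity of $1/F_U$.

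For the $t$ distribution, $F_U^{-1/\nu}$ is convex (Laha et al., 2021, Example 1). Hence $1/F_U$ is convex when $\nu\ge1$. When $\nu<1$, the strictly decreasing function $1/F_U(y)$ is $O(|y|^\nu)$ as $y\to-\infty$, so it cannot be convex. ■

**Proof of Theorem 2.**

Suppose that $\alpha\le\beta$, and consider the interval between two consecutive thresholds of a cell. If $a=0$ or $b=0$, then $G$ is strictly monotone or zero there. Otherwise, put $g=M(l,q)^{-1}a$ and $k=M(q,r)^{-1}b$. Differentiation gives

$$
-\dot A=g'Dg,\qquad -\ddot A=g'\{\dot D-2DM(l,q)^{-1}D\}g,
$$

$$
\dot B=k'Dk,\qquad \ddot B=k'\{\dot D+2DM(q,r)^{-1}D\}k.
$$

Since $M(l,q)^{-1}\succeq M_-^{-1}$ and $M(q,r)^{-1}\succeq M_+^{-1}$,

$$
\frac d{dq}\ln\frac{\dot B}{-\dot A}\ge\beta-\alpha\ge0.
$$

Thus $\dot G$ can change sign only from negative to positive, and the maximum over the interval is attained at an endpoint. If $\alpha<\beta$ on a dense set, the ratio is strictly increasing, and there is no interior maximizer. Lemma 1 gives safety and strict safety, respectively.

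Now let $\alpha(q_0)>\beta(q_0)$. Choose $g$ and $k$ attaining these two values, with $g'D(q_0)g=k'D(q_0)k=1$. Put $a=M_-(q_0)g$ and $b=M_+(q_0)k$. For the cell $\mathcal I$, the function $A+B$ has derivative zero at $q_0$ and second derivative $\beta(q_0)-\alpha(q_0)<0$. The model with coefficients $M_-(\gamma_1)^{-1}a$, $0$, and $M_+(\gamma_2)^{-1}b$ has these $a$ and $b$ in its middle regime. Lemma 1 completes the proof. ■

**Proof of Theorem 3.**

Part a) follows from Corollary 1. We prove b) and c) in three steps.

*Step 1: reduction to a determinant.* Standardize so that $Q\sim N(0,1)$ and $EX=0$. The functions $\alpha$ and $\beta$ are invariant under a fixed invertible linear transformation of $W$. If $\rho>0$, we may therefore assume that

$$
X_1=Q+\sqrt t\,Z,\qquad t=(1-\rho^2)/\rho^2,
$$

where $Q,Z,X_2,\dots,X_p$ are independent standard normal variables. The symmetry $(X,Q)\mapsto(-X,-Q)$ gives $\beta(q)=-\alpha(-q)$.

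Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a constant $\tau\in(0,2)$ chosen below, put

$$
N(q)=\phi(q)^{-1}\big\{2DM_-^{-1}D-\dot D+(\tau-1)qD\big\}.
$$

If $N(q)$ is positive definite for all $q\ne0$, then $\alpha(q)<(\tau-1)q<\beta(q)$ for $q\ne0$. By continuity and Theorem 2, the design is then strictly safe. If instead $N(0)$ has a negative eigenvalue, then $\alpha(0)>0>\beta(0)$, and the conclusion of c) follows.

Write

$$
\lambda=\phi(q)/\Phi(q),\qquad d=q+\lambda=E(q-Q\mid Q<q)>0,\qquad v=1-\lambda d=\operatorname{Var}(Q\mid Q<q)>0.
$$

Each of $X_2,\dots,X_p$ contributes a scalar diagonal block $2\lambda+\tau q$ to $N$. This is positive, because $\lambda>\max(0,-q)$. When $\rho=0$, all blocks have this form after $X$ is standardized, which settles that case.

For the remaining block, fix $q$ and use the regressors $(1,X_1-q)$, holding this basis fixed when differentiating. Then

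$$
D=\phi\begin{pmatrix}1&0\\0&t\end{pmatrix},\qquad
\dot D=\phi\begin{pmatrix}-q&1\\1&-qt\end{pmatrix},\qquad
M_-=\Phi\begin{pmatrix}1&-d\\-d&d^2+v+t\end{pmatrix}.
$$

The corresponding block of $N$ is

$$
N_1=\begin{pmatrix}2\lambda+\tau q&-1\\-1&\tau qt\end{pmatrix}
+\frac{2\lambda}{v+t}\begin{pmatrix}d^2&dt\\dt&t^2\end{pmatrix}.
$$

Its upper left entry is positive. Its determinant is $P(t,q)/(v+t)$, where

$$
P(t,q)=t^2(2\lambda+\tau q)^2+t\big\{(2\lambda+\tau q)\tau qv+2\lambda\tau qd^2+4\lambda d-1\big\}-v.\tag{3}
$$

Since $v>0$, the ratio $P(t,q)/t$ is strictly increasing in $t>0$.

Put $\kappa=2/\pi$. At $q=0$ we have $P(t,0)=\kappa(1+2t)^2-(1+t)$, whose positive root is

$$
t_*=\frac{\pi-8+\sqrt{\pi^2+16\pi}}{16}\approx0.181017.
$$

In terms of $\rho$, the equation $P(t,0)=0$ reads $\sqrt2(2-\rho^2)=\sqrt\pi\rho$, so $t_*$ corresponds to $\rho_*$. If $\rho>\rho_*$, then $t<t_*$ and $P(t,0)<0$. This proves c). For b), it suffices to show that $P(t_*,q)>0$ for all $q\ne0$.

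*Step 2: an inequality for Mills' ratio.* Substituting $d=q+\lambda$ and $v=1-\lambda d$ in (3) gives

$$
P=(1+2t)^2\lambda^2+\{1+4t+2t\tau(1+2t)\}q\lambda+t(1+t)\tau^2q^2+t\tau(2-\tau)q^2(\lambda^2+q\lambda)-(1+t).
$$

Choose

$$
\tau=\frac{1-2t_*}{2t_*(1+2t_*)}\approx1.29378,
$$

and put

$$
c_1=\kappa t_*\tau^2\approx0.192894,\qquad c_2=\frac{t_*\tau(2-\tau)}{(1+2t_*)^2}\approx0.089155.
$$

With $R=\Phi/\phi$, we obtain $P(t_*,q)=(1+2t_*)^2\lambda^2H(q)$, where

$$
H(q)=1+2\kappa qR+c_2q^2(1+qR)+(c_1q^2-\kappa)R^2.
$$

Since $R(0)^2=1/\kappa$ and $\dot R(0)=1$, we have $H(0)=\dot H(0)=0$. We must show that $H>0$ elsewhere.

Write $\mathcal L[g]=\int_0^\infty e^{qy}g(y)\,dy$, and in the rest of this proof let primes denote derivatives in $y$. Put $g_1(y)=e^{-y^2/2}$ and

$$
g_2(y)=\int_0^yg_1(z)g_1(y-z)\,dz
=yg_1(y)\int_0^1e^{y^2z(1-z)}dz
=yg_1(y)\sum_{i\ge0}\frac{i!}{(2i+1)!}\,y^{2i}.
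$$

Then $R=\mathcal L[g_1]$ and $R^2=\mathcal L[g_2]$. Also $g_2'=g_1-yg_2/2$, so that

$$
g_2''=-\tfrac32yg_1+\left(\tfrac14y^2-\tfrac12\right)g_2 .
$$

Integration by parts yields

$$
1+qR=\mathcal L[yg_1],\qquad q^2(1+qR)=1+\mathcal L[(y^3-3y)g_1],\qquad q^2R^2=1+\mathcal L[g_2''].
$$

Therefore $H=\text{constant}+\mathcal L[\psi]$, where

$$
\psi=\left(2\kappa-\tfrac32c_1-3c_2+c_2y^2\right)yg_1+\left(\tfrac14c_1y^2-\kappa-\tfrac12c_1\right)g_2
=yg_1\sum_{i\ge0}\xi_iy^{2i}.
$$

The coefficients are

$$
\xi_0=\kappa-2c_1-3c_2,\qquad \xi_1=c_2+\frac{c_1-\kappa}6,\qquad \xi_i=\frac{i!\,(ic_1-\kappa)}{(2i+1)!}\quad(i\ge2).
$$

*Step 3: $\psi$ changes sign once.* The first three coefficients are approximately $-0.01663$, $0.01520$, and $-0.00418$. We use only the bounds

$$
\xi_0<-0.0166,\qquad0<\xi_1<0.0153,\qquad\xi_2<-0.0041,
$$

which imply $9\xi_1^2<32\xi_0\xi_2$. Since $3c_1<\kappa<4c_1$, we also have $\xi_3<0$ and $\xi_i>0$ for all $i\ge4$.

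For $z>0$, the derivative of $\chi(z)=\sum_i\xi_iz^{i-4}$ is

$$
z^{-5}\big(-4\xi_0-3\xi_1z-2\xi_2z^2\big)+\sum_{i\ge3}(i-4)\xi_iz^{i-5}.
$$

The quadratic is positive at zero and has negative discriminant, and every term of the sum is nonnegative. So $\chi$ increases strictly from $-\infty$ to $\infty$. Consequently, for some $y_0>0$, $\psi$ is negative on $(0,y_0)$ and positive on $(y_0,\infty)$.

We finish with the usual variation diminishing argument (cf. Karlin, 1968). Because $(y-y_0)\psi(y)\ge0$, the function

$$
e^{-qy_0}\dot H(q)=\int_0^\infty ye^{q(y-y_0)}\psi(y)\,dy
$$

is strictly increasing in $q$. It vanishes at zero, so $\dot H(q)$ has the sign of $q$. Hence $H(q)>H(0)=0$ for $q\ne0$. ■

**Proof of Theorem 4.**

By Lemma 1, a spurious split has thresholds of its cell strictly on both sides. Both subcells are therefore split again, which proves b).

It also follows that a spurious split in regime $j$ requires a cell containing both $\gamma_{j-1}$ and $\gamma_j$ as thresholds. This is impossible for an outer regime. For an interior regime, no such cell remains once the regime has been split. Each threshold is split at most once, and the procedure continues while any threshold is unsplit. This proves a).

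For c), take $\mathcal I=(0,2s+2)$ and $\gamma_j=2j$. Let $X$ be uniform on a union of $2s-2$ disjoint closed intervals of equal length, which we call types. Label them $(k,i)$, with $1\le k\le s-1$ and $i\in\{k,k+1\}$. On type $(k,i)$, set $m=\eta^k1\{Q\ge2i\}$ for a small $\eta>0$.

First consider a limiting design. For type $(k,i)$, let $Q$ be uniform on $\mathcal I$ with the unit interval between $2i$ and $2k+1$ removed. Both types with index $k$ then have $m=\eta^k1\{Q\ge2k+1\}$ almost surely.

Let $l_1=0$ and $l_k=2k-1$ for $k\ge2$. Split the cell $(l_k,2s+2)$ at $q$, and consider the remaining error.

- Types with index below $k$ contribute nothing.
- The two types with index $k$ contribute nothing at $q=2k+1$. At any other $q$, one of them has, within one subcell, mass at least $1/(2s+1)$ at one value of $m$ and mass $|q-2k-1|/(2s+1)$ at the other. Their contribution is therefore at least $c\eta^{2k}|q-2k-1|$, with $c$ independent of $\eta$.
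- Types with larger index contribute a function of $q$ with Lipschitz constant $O(\eta^{2k+2})$.

For small fixed $\eta$, the unique best split of this cell is thus $2k+1$, for every $k$.

Now approximate the conditional densities in $L^1$ by smooth positive ones. Assumption 1 holds for these designs, and all $s$ points $2j$ are true thresholds. Since $m$ is bounded, $S(l,r)$ converges uniformly to its continuous limiting version. By induction on $k$, the successive splits of the rightmost cell converge to $3,5,\dots,2s-1$. For a close enough approximation, these $s-1$ splits are spurious. By a), the $s$ thresholds are split as well. ■

**Proof of Theorem 5.**

We use two further lemmas.

**Lemma 2.** *With probability tending to one,*

$$
\sup_{l<r}\big|\hat S(l,r)-S(l,r)-E[e^21\{l\le Q<r\}]\big|\le C\epsilon_n.
$$

*On this event, $\hat G-G=O(\epsilon_n)$ uniformly in $l<q<r$.* □

*Proof.* Put $L=\ln n$ and $\delta_n=\epsilon_n/L^2$. Truncating $Y$ at $\pm L$ changes no observation with probability tending to one, and it changes the first two conditional moments by $O(1/n)$. We may thus work with $|Y|\le L$.

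For a cell $\mathcal C$ of length $|\mathcal C|$, let $m_{\mathcal C}(x)=E(m\mid X=x,Q\in\mathcal C)$. Write $\mathcal K_h(u)=h^{-p}\mathcal K(u/h)$ and $\omega(x)=E\mathcal K_h(X-x)$, so that $c\le\omega\le C$ on $\mathcal X$. With probability tending to one, uniformly over cells and over $x\in\{X_1,\dots,X_n\}$,

$$
\frac1n\sum_k\mathcal K_h(X_k-x)1\{Q_k\in\mathcal C\}=\omega(x)F_x(\mathcal C)+O(\delta_n),
$$

$$
\frac1n\sum_k\mathcal K_h(X_k-x)Y_k1\{Q_k\in\mathcal C\}=\omega(x)F_x(\mathcal C)m_{\mathcal C}(x)+O(L\delta_n).
$$

To see this for $x=X_i$, condition on observation $i$, whose own term is of smaller order. Apply Bernstein's inequality to the first sum, and to the positive and negative parts of the second. Take a union bound over $i$ and over cells with endpoints in $n^{-1}\mathbb Z$. Monotonicity in the cell extends the bounds to all cells. The bias is $O(h)$ by Assumption 3-2.

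Since $|\hat m_{\mathcal C}|\le L$, the two displays imply

$$
|\mathcal C|\,|\hat m_{\mathcal C}(X_i)-m_{\mathcal C}(X_i)|=O(L\delta_n)\quad\text{for }Q_i\in\mathcal C.
$$

The fraction of observations in $\mathcal C$ is uniformly $O(|\mathcal C|+\delta_n)$. Replacing $\hat m_{\mathcal C}$ by $m_{\mathcal C}$ therefore changes $\hat S$ by $O(L^2\delta_n)$.

For grid cells, Hoeffding's inequality places the resulting average within $O(L^2\sqrt{\ln n/n})$ of its mean, which is $S+E[e^21\{Q\in\mathcal C\}]$. Enlarging any cell to the nearest grid cell changes $m_{\mathcal C}$ by $O(\min\{1,1/(n|\mathcal C|)\})$. It thus changes both the average and its mean by $O(L^2\delta_n)$.

Finally, the terms involving $e^2$ cancel in the gain. ■

**Lemma 3.** *Under Assumptions 1 and 3, the following hold.*

*(i) $S$ and $G$ are Lipschitz in all their arguments.*

*(ii) If $(l,r)$ contains a threshold $\gamma$ and $d=\min(\gamma-l,r-\gamma)$, then $S(l,r)\ge cd$ and $\max G_{l,r}\ge cd$.*

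*(iii) If $\gamma$ is the first threshold in the cell, $q\le\gamma$, and $G(q)\ge\frac12\max G$, then $G(\gamma)-G(q)\ge c(\gamma-q)$. The symmetric statement holds for the last threshold.*

*(iv) Let the design be strictly safe, and let $(l,r)$ be a cell containing a threshold, with $l,r\in\{\gamma_0,\dots,\gamma_{s+1}\}$. Then $\max G-G(q)$ is at least $c$ times the distance from $q$ to the nearest threshold in the cell.* □

*Proof.* (i) The best fits are bounded by $\sup|m|$, and $Q$ has a bounded density.

(ii) Let $d_1$ be the smaller of $d$ and the shortest regime length, so that $d_1\ge cd$. Adjacent regime functions differ and $f_x\ge c$, so $S(l,r)\ge S(\gamma-d_1,\gamma+d_1)\ge cd_1$. It remains to show that $S(l,r)\le C\max G$.

Condition on $X=x$. Let the pieces of the cell in successive regimes have probabilities $w_0,\dots,w_k$, and let $y_0,\dots,y_k$ be the values of $m-m_{\mathcal C}$ on them. Put $Z_i=\sum_{u<i}w_uy_u$. The conditional gain at the $i$th threshold is

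$$
G_i=Z_i^2\left(\frac1{\sum_{u<i}w_u}+\frac1{\sum_{u\ge i}w_u}\right)\ge Z_i^2.
$$

Hence $w_0y_0^2\le G_1$ and $w_ky_k^2\le G_k$. Each interior piece is a whole regime, so $w_i\ge c$ and

$$
w_iy_i^2=(Z_{i+1}-Z_i)^2/w_i\le C(G_i+G_{i+1}).
$$

Summing over the pieces and integrating over $x$ gives the claim.

(iii) On the first regime, Lemma 1 gives

$$
G(q)=\int\frac{b(x)^2F_x(l,q)}{F_x(l,r)F_x(q,r)}\,d\mu.
$$

Moving from $q$ to $\gamma$ multiplies the integrand by

$$
\left(1+\frac{F_x(q,\gamma)}{F_x(l,q)}\right)\left(1+\frac{F_x(q,\gamma)}{F_x(\gamma,r)}\right)\ge1+\frac{c(\gamma-q)}d.
$$

By (ii), $G(q)\ge cd$, and the assertion follows.

(iv) There are finitely many such cells, and in each the maximizers are thresholds. Near a maximizer, (iii) gives the linear bound on a side that belongs to an outer regime of the cell. On any other side, $G$ is convex in $T$ and is strictly below its maximum at the midpoint of the regime. The chord to that midpoint gives the linear bound. Away from the maximizers, the bound follows from continuity and compactness. ■

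We now work on the event of Lemma 2, with $n$ large.

*Part a).* Say that a cell $(l,r)$ has *order* $k$ if removing $O(\epsilon_n)$ from each end leaves an interval $(l',r')$ containing at most $k$ thresholds. We show by induction that such a cell receives at most $\max(2k-1,0)$ splits. The induction has at most $s$ levels, so the implied constants stay bounded.

If $(l',r')$ contains no threshold, then $\hat G=O(\epsilon_n)<\zeta_n$, and there is no split. Otherwise, suppose that the cell is split at $q$. Then $G_{l,r}(q)\ge\zeta_n-O(\epsilon_n)$. Since $G$ is Lipschitz and vanishes at the ends, $q\in(l',r')$. Moreover,

$$
G_{l',r'}(q)\ge\max G_{l',r'}-O(\epsilon_n)\ge\tfrac12\max G_{l',r'}.
$$

There are two cases.

- Both $(l',q)$ and $(q,r')$ contain thresholds. The subcells then have orders $k_1,k_2\ge1$ with $k_1+k_2\le k$. The number of splits is at most $1+(2k_1-1)+(2k_2-1)\le2k-1$.
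- One of them contains none. By Lemma 3 (iii), $q$ is within $O(\epsilon_n)$ of the first or last threshold of $(l',r')$. The subcells have orders $0$ and $k-1$, and the bound again follows.

Hence $|\hat\Gamma|\le2s-1$.

Every terminal cell has $\max G\le2\zeta_n$. By Lemma 3 (ii), any threshold it contains is within $C\zeta_n$ of one of its ends. For large $n$ that end is neither 0 nor 1, so it belongs to $\hat\Gamma$. Distinct thresholds give distinct points, so $|\hat\Gamma|\ge s$.

*Part b).* Suppose that the ends of a cell are within $O(\epsilon_n)$ of $\gamma_i<\gamma_j$, as is true of $(0,1)$. If $j=i+1$, the cell is not split. If $j>i+1$, its maximal gain is bounded away from zero, so it is split. By Lemma 3 (i) and (iv), the split is within $O(\epsilon_n)$ of some $\gamma_k$ with $i<k<j$. Induction on $j-i$ proves b).

*Part c).* Let $\Sigma(\Lambda)$ be the sum of $S$ over the cells defined by $\Lambda$. By Lemma 2 and part a), uniformly over $\Lambda\subset\hat\Gamma$,

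$$
SSR(\Lambda)=Ee^2+\Sigma(\Lambda)+O(\epsilon_n).
$$

By part a) and Lemma 3 (i), some subset of size $s$ has $\Sigma=O(\zeta_n)$. A larger subset cannot be selected, because its extra penalty is at least $\zeta_n^{1/2}$. A smaller subset leaves some threshold at a distance bounded away from zero from all cell ends. It then has $\Sigma\ge c$ by Lemma 3 (ii), so it cannot be selected either. Thus $|\tilde\Gamma|=s$ and $\Sigma(\tilde\Gamma)=O(\zeta_n)$. Lemma 3 (ii) gives the location bound.

Finally, if $q_0$ is the unique maximizer of the gain on $\mathcal I$, Lemma 2 shows that the first split converges to it in probability. If $q_0$ is not a threshold, this split is distinct from the $s$ splits provided by part a). ■
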